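# Sequential Sensing with Model Mismatch: A Short Proof of the Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bound of Song, Xie and Pokutta [1] on the posterior entropy of a low-rank Gaussian signal when Info-Greedy Sensing is run with an inaccurate covariance matrix. The proof examines the covariance of the measurement outcomes, where the mismatch enters linearly, so one determinant comparison replaces the analysis of the posterior updates. It gives the same conclusion while tolerating a mismatch $4^{K+1}$ times larger, where $K$ is the number of measurements. A second short argument recovers the bound of [1] on additional power.

## I. Introduction

Info-Greedy Sensing, introduced by Braun, Pokutta and Xie [2], selects each linear measurement of a signal by its conditional mutual information. For a Gaussian signal it measures along the leading eigenvectors of the covariance matrix $\Sigma$. When only an estimate $\widehat\Sigma$ is available, one wants to know how much uncertainty the resulting measurements still remove.

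The main theorem of Song, Xie and Pokutta [1, Theorem 1] answers this with an upper bound on the posterior entropy. Its proof follows the true and the assumed posterior covariances through every update. Three lemmas show that (1) their distance grows by at most a factor of four per step; (2) the rank is preserved; (3) the true trace obeys a perturbed recursion. The trace bound is then converted into a determinant bound. The extended paper [3, Theorem 2] uses the same method, and we know of no simpler proof. (We could not consult the text of the journal version [4].)

In this paper we avoid all three lemmas. By the chain rule, the entropy removed from the signal is the entropy of the outcomes minus that of the noise. The covariance of the outcomes is diagonal under the assumed model, and under the true model it dominates a slightly smaller diagonal matrix. This proves the entropy bound under a weaker hypothesis. For completeness we also give a short proof of the power bound [1, Theorem 2].

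The tools are classical. The log-determinant formula for Gaussian information is textbook material [5], and its one-measurement case appears in [2], as does the eigenvector description of the algorithm. Shulkind, Jegelka and Wornell [6, Lemma III.1] control a perturbation of mutual information through the output covariance in array design. Passing to a least favorable model is a standard device in robust waveform design [7] and for compound channels [8]. Computing the actual error covariance of a mismatched estimator, as we do for the power bound, is standard for Kalman filters [9]. Our contribution is to observe that these tools make the recursive analysis unnecessary.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X\succeq Y$ when $X-Y$ is positive semi-definite. Differential entropy in nats is denoted by $h$, and $\chi_n^2(p)$ is the $p$-quantile of the chi-squared law with $n$ degrees of freedom.

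## II. Problem setup

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\operatorname{rank}\Sigma=s\ge1$. We observe
$$y_j=a_j^\intercal x+w_j,$$
where the $w_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $x$. The power of the $j$th measurement is $\beta_j=\|a_j\|^2$. For a precision $\varepsilon>0$ and a confidence level $p\in(0,1)$, put
$$t=\varepsilon^2/\chi_n^2(p).$$

**Algorithm 1** (Info-Greedy Sensing [2]). The inputs are an assumed covariance $\widehat\Sigma\succeq0$ and a threshold $\tau>0$. Unless stated otherwise, $\tau=t$.

1. Set $\theta=0$ and $\Gamma=\widehat\Sigma$.
2. While $\|\Gamma\|>\tau$:
   - Take the largest eigenvalue $\lambda$ of $\Gamma$ and a unit eigenvector $u$ for it.
   - Set $\beta=(1/\tau-1/\lambda)\sigma^2$ and $a=\sqrt\beta\,u$, and observe $y=a^\intercal x+w$.
   - Update $\theta\leftarrow\theta+\Gamma a(y-a^\intercal\theta)/(\beta\lambda+\sigma^2)$.
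   - Update $\Gamma\leftarrow\Gamma-\Gamma aa^\intercal\Gamma/(\beta\lambda+\sigma^2)$.
3. Return $\hat x=\theta$.

An update replaces the eigenvalue $\lambda$ of $u$ by $\lambda\sigma^2/(\beta\lambda+\sigma^2)=\tau$ and leaves $\Gamma$ unchanged on $u^\perp$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\widehat\Sigma$, and let $K$ of them exceed $\tau$. The algorithm therefore makes exactly the $K$ measurements
$$a_j=\sqrt{\beta_j}\,\hat u_j,\qquad \beta_j=(1/\tau-1/\hat\lambda_j)\sigma^2>0, \tag{1}$$
where the $\hat u_j$ are corresponding orthonormal eigenvectors of $\widehat\Sigma$. These vectors do not depend on the outcomes.

Let $\Sigma_k$ be the true covariance of $x$ given $y_1,\dots,y_k$, with $\Sigma_0=\Sigma$. Performance is measured by the posterior entropy on the range of $\Sigma$,
$$H_k=\mathbb H[x\mid y_j,a_j,\ j\le k]=\ln\big[(2\pi e)^{s/2}\,\mathsf{Vol}(\Sigma_k)\big],$$
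where $\mathsf{Vol}^2(\Sigma_k)$ is the product of the nonzero eigenvalues of $\Sigma_k$.

These are the conventions used in the proofs of [1], whose setup section has two misprints. First, its pseudocode omits $\beta$ from the denominators, which is corrected in [3]. Second, its prose omits the square on $\mathsf{Vol}$. Without the square, the entropy bound would already fail for $n=1$, $\Sigma=\widehat\Sigma=4$ and $t=2$.

## III. Performance bounds

### A. Posterior entropy

Let $r_j=\beta_j\hat\lambda_j/\sigma^2$ be the signal-to-noise ratio that the assumed model predicts for the $j$th measurement.

**Theorem 1.** *Let $0<\zeta<1$ and $1\le k\le K$. If*
$$\|\Sigma-\widehat\Sigma\|\le\zeta\hat\lambda_k, \tag{2}$$
*then*
$$H_k\le H_0-\frac12\sum_{j=1}^k\ln\big(1+(1-\zeta)r_j\big), \tag{3}$$
*and consequently*
$$H_k\le\frac s2\Big\{\ln[2\pi e\operatorname{tr}(\Sigma)]-\sum_{j=1}^k\ln(1/f_j)\Big\}, \tag{4}$$
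*where*
$$f_j=1-\frac{1-\zeta}{s}\,\frac{\beta_j\hat\lambda_j}{\beta_j\hat\lambda_j+\sigma^2}\in(0,1).$$

The proof, in Appendix B, obtains (3) by comparing the covariance of $(y_1,\dots,y_k)$ with a diagonal matrix. Bernoulli's inequality then gives (4).

**Remark 1.** Theorem 1 of [1] asserts (4) for all $k\le K$ when $\|\Sigma-\widehat\Sigma\|\le\zeta t/4^{K+1}$. Since $\hat\lambda_k>t$ for every $k\le K$, the weaker condition $\|\Sigma-\widehat\Sigma\|\le\zeta t$ already implies (2). The theorem of [1] therefore follows in full.

**Remark 2.** Equality holds in (3) when $\widehat\Sigma=2tI$ and $\Sigma=(1-\zeta)\widehat\Sigma$. Also, the radius in (2) cannot be enlarged to $\hat\lambda_k$. For $\widehat\Sigma=\operatorname{diag}(2t,0)$ and $\Sigma=\operatorname{diag}(0,2t)$, the only measurement is pure noise. Then $H_1=\frac12\ln[2\pi e\operatorname{tr}(\Sigma)]$, and (4) fails for every $\zeta\in(0,1)$.

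### B. Additional power

Let $P_{\rm ideal}$ be the total power that Algorithm 1 uses when given $\Sigma$ and the threshold $t$. To guarantee precision $\varepsilon$ under mismatch, we lower the threshold, as is done in the proof of [1, Theorem 2].

**Theorem 2.** *Suppose $\|\Sigma-\widehat\Sigma\|\le\delta\le t/2$, and run Algorithm 1 with $\widehat\Sigma$ and $\tau=t-\delta$. Then $\|x-\hat x\|<\varepsilon$ with probability at least $p$, and the total power satisfies*
$$P_{\rm mismatch}\le P_{\rm ideal}+\frac{2\delta}{t^2-\delta^2}\,s\sigma^2.$$

**Remark 3.** The hypothesis of [1, Theorem 2] is the case $\delta=t/4^{s+1}\le t/16$. Our additional power is then at most $\frac{32}{255}s\sigma^2/t$. The allowance in [1] is at least $\frac{20}{51}s\sigma^2/t$, which is strictly larger, so that theorem follows as well.

## IV. Numerical example

Take $\sigma^2=t=1$ and
$$\widehat\Sigma=\begin{pmatrix}5&0\\0&3\end{pmatrix},\qquad \Sigma=\begin{pmatrix}5&1\\1&3\end{pmatrix}.$$
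Here $s=K=2$ and the mismatch is $1$, whereas [1] requires a mismatch below $1/64$. Condition (2) holds with $\zeta=1/3$. The exact value of $H_2-\ln(2\pi e)$ is $\frac12\ln\frac{30}{31}\approx-0.02$. Inequality (3) bounds it by $\frac12\ln\frac{18}{11}\approx0.25$, and (4) bounds it by $\ln\frac{616}{135}\approx1.52$.

## V. Discussion

The factor $4^{K+1}$ in [1] comes from estimating the mismatch anew after every update. It disappears when the measurements are treated together. As a result, the sample covariance and sketching initializations of [1], which we do not revisit, need only reach accuracy $\zeta t$ for the entropy bound to apply. Our argument uses the fact that the measurement vectors are fixed by $\widehat\Sigma$. It does not directly cover Gaussian mixtures, where they depend on earlier outcomes.

## Appendix A. Background

We use two textbook facts.

**Fact 1** [5, Ch. 8]. A Gaussian vector in $\mathbb R^d$ with nonsingular covariance $C$ has entropy $\frac12\ln[(2\pi e)^d\det C]$. If $(z,y)$ is Gaussian with nonsingular covariance, then $h(z)+h(y\mid z)=h(y)+h(z\mid y)$.

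**Fact 2** [10, Sec. 7.7]. If $X\succeq Y$ are symmetric, then for every $j$ the $j$th largest eigenvalue of $X$ is at least that of $Y$. In particular, $X\succeq Y\succeq0$ implies $\det X\ge\det Y$.

## Appendix B. Proofs

**Proof of Theorem 1.** Put $A=[a_1,\dots,a_k]$, so that the first $k$ outcomes form the vector $y=A^\intercal x+w$. Let $z\in\mathbb R^s$ be the coordinates of $x$ in an orthonormal basis of the range of $\Sigma$. The pair $(z,y)$ is an invertible linear image of $(z,w)$, so it is a nonsingular Gaussian vector. Thus $H_0=h(z)$ and $H_k=h(z\mid y)$. Since $h(y\mid z)=h(w)$, Fact 1 gives
$$H_0-H_k=h(y)-h(w)=\tfrac12\ln\det\big(I+\sigma^{-2}A^\intercal\Sigma A\big). \tag{5}$$

By (2), $\Sigma\succeq\widehat\Sigma-\zeta\hat\lambda_kI$. Using (1), and then $\hat\lambda_k\le\hat\lambda_j$ for $j\le k$, we get
$$A^\intercal\Sigma A\succeq\operatorname{diag}\big(\beta_j(\hat\lambda_j-\zeta\hat\lambda_k)\big)\succeq(1-\zeta)\sigma^2\operatorname{diag}(r_j).$$
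By Fact 2, the determinant in (5) is at least $\prod_{j\le k}(1+(1-\zeta)r_j)$. This proves (3).

Since $r_j>0$, the number $f_j=1-\frac{1-\zeta}{s}\frac{r_j}{1+r_j}$ lies in $(0,1)$. Bernoulli's inequality gives
$$f_j^{\,s}\ge1-\frac{(1-\zeta)r_j}{1+r_j}\ge1-\frac{(1-\zeta)r_j}{1+(1-\zeta)r_j}=\frac1{1+(1-\zeta)r_j}.$$
Also $H_0\le\frac s2\ln[2\pi e\operatorname{tr}(\Sigma)]$, because no eigenvalue of $\Sigma$ exceeds its trace. Substituting these two bounds into (3) gives (4). ∎

**Proof of Theorem 2.** *Precision.* Put $A=[a_1,\dots,a_K]$. Before step $j$, the vector $\theta$ lies in the span of $a_1,\dots,a_{j-1}$, so $a_j^\intercal\theta=0$. Step $j$ therefore adds $\hat\lambda_ja_jy_j/(\beta_j\hat\lambda_j+\sigma^2)=\tau a_jy_j/\sigma^2$ to $\theta$. Hence
$$x-\hat x=Mx-\tau\sigma^{-2}Aw,\qquad M=I-\tau\sigma^{-2}AA^\intercal .$$
By (1), $M$ has eigenvalue $\tau/\hat\lambda_j$ on $\hat u_j$ for $j\le K$. It is the identity on the orthogonal complement of these vectors, where $\widehat\Sigma\preceq\tau I$. So $M^2\preceq I$ and $M\widehat\Sigma M\preceq\tau M$. Since $\Sigma\preceq\widehat\Sigma+\delta I$, the centered Gaussian vector $x-\hat x$ has covariance
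$$C=M\Sigma M+\tau(I-M)\preceq\tau M+\delta I+\tau(I-M)=tI.$$
For $g\sim\mathcal N(0,I_n)$, the squared error has the law of $g^\intercal Cg$, which is at most $t\|g\|^2$. By the definition of $t$, we have $t\|g\|^2<\varepsilon^2$ with probability $p$.

*Power.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. Fact 2 gives $\hat\lambda_j\le\lambda_j+\delta$. For $j>s$ this means $\hat\lambda_j\le\delta\le\tau$, so neither run spends power on such an index.

For $j\le s$, put $\mu_j=\max\{\lambda_j,t\}$. On index $j$ the ideal run spends $\sigma^2(1/t-1/\mu_j)$, and the mismatched run spends at most $\sigma^2(1/\tau-1/(\mu_j+\delta))$. Since $\mu_j\ge t$, the excess is at most
$$\sigma^2\Big(\frac1{t-\delta}-\frac1t+\frac{\delta}{\mu_j(\mu_j+\delta)}\Big)\le\sigma^2\Big(\frac1{t-\delta}-\frac1{t+\delta}\Big)=\frac{2\delta\sigma^2}{t^2-\delta^2}.$$
Summing over $j\le s$ completes the proof. ∎
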